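# Multiserver-job Queue Length under Multilevel Scaling with Arbitrary Server Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the First-Come First-Served multiserver-job queue with $n$ servers and an arbitrary server-need distribution, which may change with $n$. Arrivals are Poisson. Durations are exponential, with one rate for jobs that need all $n$ servers and one common rate for all other jobs.

We show that the heavy-traffic scaled mean queue length follows a Pollaczek–Khinchine formula with an explicit effective job size, up to an explicit error. The formula is correct within an absolute constant factor if the $n$-server jobs are no faster than the others. It is asymptotically exact in two regimes, which together cover the "1 and $n$" system for every vanishing fraction of $n$-server jobs.

With equal rates, the largest scaled mean queue length over all server-need distributions is $\frac18 n\ln n+O(n)$.

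## 1 Introduction

A job in a computing cluster may ask for one server, for the whole machine, or for anything in between. The multiserver-job (MSJ) model describes such jobs. Under First-Come First-Served (FCFS) service, a large job at the head of the line keeps servers idle until enough are free. The question is how this blocking affects queue length as the number of servers $n$ grows.

Grosof and Ayhan [1] study this question for the 1-and-$n$ system, where a fraction $p_n\to0$ of jobs need all $n$ servers and the rest need one. They first send the load $\rho$ to 1, obtaining the scaled mean queue length $K=\lim_{\rho\to1}(1-\rho)\mathbb E[Q]$, and then let $n\to\infty$ with fixed service rates. They prove that

- $K-1\sim 1/(2p_n)$ if $p_n=\omega(1/n)$ or $p_n=c/n$, and
- $K-1\sim\frac12n^{2-\alpha}\ln^2n$ if $p_n=n^{-\alpha}$ with $\alpha>1$.

They leave three extensions open: durations that scale with $n$, half-size large jobs, and three job classes.

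We extend these results to every server-need distribution, assuming exponential durations with a common rate for all jobs of need below $n$. Our key insight is that each job can be given an *effective size*, whose mean is its expected time at the head of the line in the saturated system. The needs of different jobs interact, but we bound the variance caused by this interaction uniformly in $n$ and in the distribution. We obtain:

1. **A general formula for $K$** (Theorem 4.1). It holds within an absolute constant factor when $n$-server jobs are no faster than the others, and it is asymptotically exact in two regimes.
2. **One asymptotic formula for the 1-and-$n$ system** (Theorem 4.2), valid for every $p_n\to0$ and every scaling of the two service rates.
3. **The height of the peak** (Theorem 4.3). Among the scalings listed above, $K$ is largest at balanced load, $p_n=c/n$, where it has order $n$. We show that with equal rates it reaches $\frac18n\ln n+O(n)$ at $p_n=1/(n\ln n)$, and that no server-need distribution is asymptotically worse.
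4. **An error bound at every stable load** (Theorem 4.4), which shows when the two limits can be taken jointly.

Of the three open extensions, we obtain exact asymptotics for scaled durations and for three classes. For half-size jobs we obtain the order of $K$ for all mixes, and the exact constant when 1-server jobs dominate the load.

Section 2 discusses prior work, Section 3 defines the model, and Section 4 states the results. Section 5 analyzes the saturated system, and Section 6 relates it to the open system. Sections 7 and 8 treat the two regimes. Sections 9 and 10 apply the formula, and Section 11 concludes.

## 2 Prior work

### 2.1 Stability under FCFS

The stability threshold equals the throughput of the saturated system [2]. Baccelli et al. [3] verify this for general MSJ queues and prove the underlying monotonicity.

With a common exponential rate, the threshold is known for arbitrary needs [4, 5], and the saturated system has a product form [6]. The model was studied earlier as a storage process by Kipnis and Robert [7]. Our throughput formula and the stationary case of Lemma 5.3 are forms of these known results. Olliaro et al. [8] treat the saturated 1-and-$n$ system.

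### 2.2 Response time under FCFS

There are exact results for two servers [9] and matrix-geometric solutions for two classes [10]. For fixed $n$, Grosof et al. [11] express $K$ through a Poisson equation on the saturated state space. The closest work to ours is [1], which solves that equation for the 1-and-$n$ system. We take from [11] the idea of correcting the queue by a solution of the Poisson equation, but we estimate its effect without solving it.

Hong and Wang [12] give tight waiting-time bounds as $n\to\infty$. They allow class-dependent rates, but require the largest need to be below the spare capacity, which excludes the limit studied here.

In Green's model [13], a job's servers are released independently, and head-of-line times lead to an M/G/1 analysis. Our effective size is an analogue for simultaneous release.

### 2.3 Other scheduling policies

Nonpreemptive policies that serve large jobs in groups are studied in [14, 15]. Grouping avoids emptying the system once per large job, which is the source of the logarithms below.

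## 3 Model

### 3.1 Multiserver-job system

There are $n\ge2$ servers. I.i.d. jobs arrive in a Poisson process of rate $\lambda$. A job has need $M\in\{1,\dots,n\}$, with $p_m=\mathbb P(M=m)$. Given $M$, its duration $S$ is $\mathrm{Exp}(\mu_1)$ if $M<n$ and $\mathrm{Exp}(\mu_n)$ if $M=n$. Jobs start in arrival order, each as soon as enough servers are free.

We choose the time unit so that $\mu_1=1$, and put $\kappa=\mu_1/\mu_n$. Let $\mu$ be the stability threshold and $\rho=\lambda/\mu$. Let $Q$ be the stationary number of waiting jobs and $W$ the stationary waiting time. We study
$$K=\lim_{\rho\to1}(1-\rho)\,\mathbb E[Q].$$
Section 6 shows that the limit exists. By [11, Theorem 4.2], $K-1$ is the quantity $\mathbb E[\Delta(Y_d)]$ studied in [1].

Define
$$\beta=\frac{\mathbb E[M]}n,\qquad v=\frac{\mathbb E[M^2]}{n^2},\qquad \varepsilon=\frac v\beta,\qquad\text{so that}\quad v\le\beta\le\varepsilon\le1 .$$

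Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $\|\cdot\|_q$ for the $L^q$ norm, $\mathrm{sd}$ for standard deviation, and $H_j=\sum_{i=1}^j1/i$.

### 3.2 Saturated system

At time $t_0=0$, some initial jobs are in service with fresh durations, and jobs $(M_k,S_k)_{k\ge1}$ are all waiting. If the initial jobs hold $h(t)$ servers at time $t$, then job $k$ starts at
$$t_k=\min\Big\{t\ge t_{k-1}:\ h(t)+\sum_{j<k}M_j1\{t_j+S_j>t\}+M_k\le n\Big\}.$$
The saturation rule [2; 3, Theorem 5.1] gives $1/\mu=\lim_k t_k/k$.

Let $X_k=t_k-t_{k-1}$ be the head-of-line time of job $k$. Let $A_k$ be the multiset of needs in service after job $k$ starts and before job $k+1$ does, with $A_0$ describing the initial jobs. Then $(A_k)$ is a finite Markov chain. Martingales refer to the history observed at these successive starts.

### 3.3 Effective size

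Let $\omega_1,\omega_2,\dots$ be i.i.d. copies of $M$, with partial sums $\Sigma_j$. Put
$$N_x=\max\{j\ge0:\Sigma_j\le x\},\qquad N=N_n,\qquad U(x)=1+\mathbb E[N_x].$$
The *effective size* of a job is
$$Z=\tau(M)+\frac Mn(S-1),\qquad\text{where}\quad \tau(m)=\mathbb E[H_N-H_{N_{n-m}}]=\sum_{i=1}^n\frac{\mathbb P(n-m<\Sigma_i\le n)}i .$$
We use only the first two moments of $Z$. They can be computed from $n$ convolutions of the need distribution.

## 4 Main results

Along a sequence of systems, $n$, $\kappa$ and the need distribution may all vary. We distinguish two overlapping regimes:

1. **Blocking dominated:** $v/\mathbb E[Z^2]\to0$.
2. **Small-job dominated:** $\varepsilon\to0$. Equivalently, for each $\delta>0$, needs above $\delta n$ contribute a vanishing share of $\mathbb E[M]$.

All results concern the model of Section 3.1.

**Theorem 4.1.** *Let*
$$K_Z=\frac{\mathbb E[Z^2]}{2\,\mathbb E[Z]^2}.$$
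*For every $n$, need distribution and $\kappa>0$, we have $\mu=1/\mathbb E[Z]$, and:*

*(a) $|K-K_Z|\le C\mu^2v$.*

*(b) If $\kappa\ge1$, then $K_Z/C\le K\le CK_Z$.*

*(c) In regime 1 and in regime 2, $K=(1+o(1))K_Z$.*

*Proof.* The throughput is found in Section 6. Section 7 proves (a), (b) and regime 1, and Section 8 proves regime 2. ∎

Some restriction in (c) is necessary. If every job needs $\lfloor n/2\rfloor+1$ servers, the system is an M/M/1 queue and $K=1$, while $K_Z\to5/8$.

**Theorem 4.2.** *In the 1-and-$n$ system, let $L=\ln\min(n,1/p_n)$. As $n\to\infty$ and $p_n\to0$ at any relative speed, uniformly in $\kappa>0$,*
$$\mu=\frac{1+O(1/L)}{1/n+p_n(L+\kappa)},\qquad K-1=\big(1+O(1/L)\big)\frac{p_n\big((L+\kappa)^2+\kappa^2\big)}{2\big(1/n+p_n(L+\kappa)\big)^2}.$$

*Proof.* See Section 9. ∎

For fixed $\kappa$, this contains the queue-length asymptotics of [1, Theorems 4.1 and 4.2]. It also covers the gap between them. At $p_n=c/(n\ln n)$,
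$$\mu\sim\frac n{1+c},\qquad K\sim\frac c{2(1+c)^2}\,n\ln n .$$
Intuitively, an $n$-server job costs $\ln n$ time units of emptying. The peak occurs when this cost, rather than the job's own work, balances the load of the 1-server jobs.

**Theorem 4.3.** *If $\kappa=1$, the supremum of $K$ over all need distributions on $\{1,\dots,n\}$ is $\frac18n\ln n+O(n)$.*

*Proof.* See Section 9. ∎

**Theorem 4.4.** *For every $n$, need distribution, $\kappa>0$ and $\rho\in(0,1)$,*
$$\big|\mathbb E[W]-w\big|\le\kappa p_n+C\ln\frac{e+w}{1-\rho},\qquad\text{where}\quad w=\frac{\rho K}{\mu(1-\rho)} .$$

*Proof.* See Section 6. ∎

Thus, if $\kappa$ is bounded and $K/\mu\to\infty$, then $\mathbb E[Q]\sim\rho^2K/(1-\rho)$ uniformly over stable loads bounded away from 0. In Theorem 4.2 with fixed $\kappa$, this applies whenever $np_n\ln^2n\to\infty$.

## 5 Preliminary analysis: saturated system

Throughout this section $\kappa=1$.

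### 5.1 Monotonicity and renewal estimates

The first lemma is a version of the monotonicity in [3].

**Lemma 5.1.** *Suppose two saturated systems have the same waiting jobs, and $h(t+c)\le h'(t)$ for some $c\ge0$ and all $t\ge0$. Then $t_k\le t_k'+c$ for all $k$.*

*Proof.* Use induction on $k$. Any job $j<k$ running at time $t'_k+c$ in the first system is running at time $t_k'$ in the second. So job $k$ fits by time $t'_k+c$. ∎

**Lemma 5.2.** *For integers $0\le x\le n$:*

*(a) $\mathbb P(N_x+1\le y)\le y/U(x)$ for $y\ge0$, and $\mathbb E[(N_x+1)^2]\le2U(x)^2$.*

*(b) $(x+1)/(n\beta)\le U(x)\le(x/n+\varepsilon)/\beta$. In particular, $1/\beta\le U(n)\le2/\beta$.*

*(c) $\|H_{N_x}-\ln U(x)\|_8\le C$.*

*Proof.* Let $R=N_x+1$. Since $\{R>i\}=\{\Sigma_i\le x\}$, we have
$$\mathbb P(R>i+j)\le\mathbb P(R>i)\,\mathbb P(R>j).$$
Summing the tail of $R$ in blocks of length $j$ gives $U(x)\le j/\mathbb P(R\le j)$. Summing over all $i,j\ge0$ gives $\mathbb E[R(R+1)/2]\le U(x)^2$. This proves (a).

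Wald's identity gives $n\beta U(x)=\mathbb E[\Sigma_R]\ge x+1$. Lorden's inequality [16] states that $\mathbb E[\Sigma_R]-x\le\mathbb E[M^2]/\mathbb E[M]=n\varepsilon$. This proves (b).

By (a) and Markov's inequality, $\mathbb P(|\ln(R/U(x))|>y)\le2e^{-y}$. Since $0\le H_{R-1}-\ln R\le1$, part (c) follows. ∎

### 5.2 Start-average stationary distribution

For $0\le j\le\infty$, let $\nu_j$ be the law of the multiset $\{\omega_1,\dots,\omega_{j\wedge N}\}$. Let $G_k$ be the work done during $[t_{k-1},t_k]$, divided by $n$. Fewer than $M_k$ servers are idle while job $k$ is blocked, so
$$0\le X_k-G_k\le M_kX_k/n.\tag{1}$$

**Lemma 5.3.** *Let $A_0\sim\nu_j$, and let $E_i$ be i.i.d. $\mathrm{Exp}(1)$, independent of $\omega$. Given $M_1=m$, the pair $(X_1,G_1)$ has the law of*
$$\Big(\sum_i\frac{E_i}i,\ \sum_i\frac{\Sigma_i}n\frac{E_i}i\Big),\qquad\text{with sums over } j\wedge N_{n-m}<i\le j\wedge N.$$
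*Unconditionally, $A_1\sim\nu_{j+1}$ and $\mathbb E[X_1]=\mathbb E[1\{N\le j\}/N]$.*

*Proof.* Given $j\wedge N=r$, the vector $(\omega_1,\dots,\omega_r)$ is exchangeable. The initial jobs finish in a uniformly random order, independent of the times between completions. We may therefore let them finish in the order $r,r-1,\dots,1$, with time $E_i/i$ spent while $i$ of them remain.

A job of need $m$ starts when the first $j\wedge N_{n-m}$ remain. This gives the law of $(X_1,G_1)$.

The value of $N$ for the sequence $(m,\omega_1,\omega_2,\dots)$ is $1+N_{n-m}$. Averaging over $m$ shows that $A_1\sim\nu_{j+1}$ and that $\mathbb E[X_1]=\mathbb E[H_{j\wedge N}-H_{j\wedge(N-1)}]$, which is the stated value. ∎

So $\nu_\infty$ is stationary, and from now on $A_0\sim\nu_\infty$ unless stated otherwise. Then
$$\mathbb E[X_1\mid M_1=m]=\tau(m),\qquad 1/\mu=\mathbb E[\tau(M)]=\mathbb E[1/N].$$

Let $\phi(A)$ be the total need in $A$, divided by $n$. Define
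$$u_k=G_k-\big(\phi(A_{k-1})+M_k/n-\phi(A_k)\big).$$
The bracket is the fraction of servers released between the two starts, and $G_k$ is its compensator. By optional stopping, $u_k$ has mean zero given the past and $M_k$. Likewise, $n^2\mathbb E[u_k^2]$ is the expected sum of the squared needs released, which equals $\mathbb E[M^2]$ by stationarity. Hence
$$\mathbb E[G_1]=\beta,\qquad\mathbb E[u_1^2]=v.\tag{2}$$

### 5.3 Head-of-line times

**Lemma 5.4.** *Conditionally on $M_1=m$:*

*(a) $\|X_1-\tau(m)\|_8\le C$, $\|G_1\|_8\le C$ and $\mathbb E[G_1]\le1$.*

*(b) If $m\le n/2$, then $\|X_1\|_2\le C(m/n+\varepsilon)$.*

*Proof.* (a) Write $X_1=H_N-H_{N_{n-m}}+\sum_i(E_i-1)/i$. Lemma 5.2(c) controls the harmonic numbers. Given $\omega$, the last sum is a conditional expectation of $\sum_{i\ge1}(E_i-1)/i$, which has all moments.

Also, $G_1$ is at most the total work of the initial jobs divided by $n$. This is a combination of $\mathrm{Exp}(1)$ variables with nonnegative weights summing to at most 1.

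(b) Put $\ell=N_{n-m}$. Since $\Sigma_{\ell+1}>n-m$, we have $N-\ell\le J:=1+N'_m$, where $N'_m$ is computed from $\omega_{\ell+2},\omega_{\ell+3},\dots$. As $\ell+1$ is a stopping time, $J$ is independent of $\ell$ and distributed as $1+N_m$.

Let $f(i)=(H_{i+J}-H_i)^2$, which decreases in $i$. Then $\mathbb E[X_1^2\mid\omega]\le2f(\ell)$.

Let $i_0=\lfloor1/(4\beta)\rfloor$. For $i<i_0$, Chebyshev's inequality gives
$$\mathbb P(\ell\le i)\le\mathbb P(\Sigma_{i+1}>n/2)\le16(i+1)v.$$
Summing by parts,
$$\mathbb E[f(\ell)\mid J]\le f(i_0)+\sum_{i<i_0}\big(f(i)-f(i+1)\big)\mathbb P(\ell\le i)\le16\beta^2J^2+16v\sum_{i\ge0}f(i).$$
Hilbert's inequality says that the matrix $(1/(i+l+1))_{i,l\ge0}$ has norm $\pi$. Applied to a vector of $J$ ones, it gives $\sum_if(i)\le\pi^2J$.

By Lemma 5.2, $\beta^2\mathbb E[J^2]\le2(m/n+\varepsilon)^2$ and $v\mathbb E[J]\le\varepsilon(m/n+\varepsilon)$. This proves (b). ∎

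The next lemma is the tool for evaluating $K_Z$.

**Lemma 5.5.**

*(a) $\tau(m)=\ln\frac{U(n)}{U(n-m)}+O(1)$. In particular, $\tau(n)=\ln\frac1\beta+O(1)$ and $\tau(m)\le\ln\frac n{n-m+1}+C$.*

*(b) $\mathbb E[\tau(M);M\le n/2]=\beta+O(v)$ and $\mathbb E[\tau(M)^2;M\le n/2]=O(v)$.*

*(c) $\mathbb E[\tau(M)^2]\ge v/1024$.*

*Proof.* Part (a) follows from Lemma 5.2(b),(c).

(b) By (1) and Lemma 5.4(b),
$$0\le\mathbb E[X_1-G_1;M_1\le n/2]\le\mathbb E[M\tau(M)/n;M\le n/2]\le C(v+\varepsilon\beta)=2Cv.$$
Also $\mathbb E[G_1;M_1>n/2]\le\mathbb P(M>n/2)\le4v$. With (2), this gives the first claim. The second follows from these bounds and $\tau(m)^2\le C(m/n+\varepsilon)\tau(m)$.

(c) Let $y=\varepsilon n/4$. Suppose first that $\mathbb P(n-\Sigma_N\le y)\ge1/2$. With at least this probability, a job of need $m$ waits for $(m-y)^+$ or more servers to be released. Hence
$$\tau(m)\ge\mathbb E[G_1\mid M_1=m]\ge\frac{(m-y)^+}{2n}.$$
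Since $((m-y)^+)^2\ge m^2-2my$, we get $\mathbb E[\tau(M)^2]\ge v/8$.

Otherwise, use the series for $\tau$, the bound $\omega_{N+1}>n-\Sigma_N$, and Cauchy–Schwarz:
$$\mathbb E[M\tau(M)]=\mathbb E\Big[\frac{\omega_{N+1}}N\Big]\ge y\,\frac{\mathbb P(n-\Sigma_N>y)^2}{\mathbb E[N]}\ge\frac{y\beta}8=\frac{nv}{32}.$$
The left side is at most $n\sqrt v\,\|\tau(M)\|_2$, which proves (c). ∎

### 5.4 Relative delay

Fix $m$ with $p_m>0$. The state with $\lfloor n/m\rfloor$ jobs of need $m$ has a self-loop. It is also reachable from every state: let all later jobs need $m$, and let the oldest job always finish first. So $\mathbb E_A[X_k]\to1/\mu$ geometrically from every initial state $A$, and we can define
$$V(A)=\lim_{k\to\infty}\big(\mathbb E_A[t_k]-\mathbb E_\emptyset[t_k]\big).$$
This plays the role of the relative completions function of [11]. By Lemma 5.1, $V$ is nonnegative and does not decrease when jobs are added. Conditioning on the first step gives
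$$\mathbb E_A[X_1+V(A_1)]=V(A)+1/\mu.\tag{3}$$

Let $D_k\ge0$ be the difference between the values of $t_k$ from a stationary start and from an empty start, with the same waiting jobs. The initial jobs can take time $\ln n$ to leave, yet the delay they cause has uniformly bounded exponential moments.

**Lemma 5.6.** *The mean of $V$ under $\nu_j$ is $\mathbb E[(j\wedge N)/N]$. In particular, $\mathbb E[V(A_0)]=1$. Moreover, $\mathbb E[e^{D_k/4}]\le C$ for all $k$, and $\mathbb E[e^{V(A_0)/4}]\le C$.*

*Proof.* By Lemma 5.3,
$$\mathbb E_{\nu_j}[t_k]-\mathbb E_\emptyset[t_k]=\sum_{i=0}^{k-1}\mathbb E\Big[\frac{1\{i<N\le i+j\}}N\Big]\le\mathbb E\Big[\frac{j\wedge N}N\Big],$$
with equality for $k\ge n$. This proves the first claim.

Write $U=U(n)$. Since $N\ge1$, Lemma 5.2(a) gives $\mathbb P(N\le y)\le2y/U$. Therefore
$$\mathbb E\Big[\frac{j\wedge N}N\Big]\le\int_0^1\min\Big(1,\frac{2j}{yU}\Big)dy\le\int_0^1\sqrt{\frac{2j}{yU}}\,dy\le3\sqrt{j/U}.$$

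Let $\theta$ be the first time that at most $j$ initial jobs remain. By Markov's inequality, $\mathbb P(\theta>x)\le Ue^{-x}/(j+1)$. The initial jobs remaining at time $\theta$ have law $\nu_j$ and fresh durations. So Lemma 5.1 gives $D_k\le\theta+D'$, where $D'\ge0$ has mean at most $3\sqrt{j/U}$.

Taking $j=\lfloor Ue^{-2x/3}\rfloor$ yields
$$\mathbb P(D_k>x+1)\le\mathbb P(\theta>x)+\mathbb E[D']\le4e^{-x/3}.$$
This bounds $\mathbb E[e^{D_k/4}]$. The bound for $V(A_0)=\lim_k\mathbb E[D_k\mid A_0]$ follows from Jensen's inequality. ∎

By (3), the variables
$$r_k=X_k-\tau(M_k)+V(A_k)-V(A_{k-1})$$
are stationary martingale differences. We next show that $\tau$ captures the entire average effect of a job's need.

**Lemma 5.7.** $\mathbb E[r_1\mid M_1]=0$.

*Proof.* Take any $g$ with $\mathbb E[g(M)]=0$, and put $\Gamma_k=\sum_{j\le k}g(M_j)$.

By Lemma 5.3, $\mathbb E_\emptyset[t_k]=k\,\mathbb E[1/N]-1$ for $k\ge n$ and every need distribution. Replace $p_m$ by $p_m(1+sg(m))$. Both sides are polynomials in $s$, and differentiating at $s=0$ gives
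$$\mathbb E_\emptyset[t_k\Gamma_k]=k\sum_{i=1}^{n+1}\mathbb E[g(\omega_i)/N].$$
Conditioning on $\omega_i=m$ amounts to inserting $m$ at position $i$ of an i.i.d. sequence. After the insertion, the number of jobs that fit is

- $N_{n-m}+1$, if $i\le N_{n-m}+1$;
- $i-1$, if $N_{n-m}+1<i\le N+1$;
- $N$, if $i>N+1$.

The reciprocals sum to $1+(H_N-H_{N_{n-m}})+(n-N)/N$. Only the middle term depends on $m$, so
$$\mathbb E_\emptyset[t_k\Gamma_k]=k\,\mathbb E[g(M)\tau(M)].$$

From a stationary start, $t_k=\sum_{j\le k}(\tau(M_j)+r_j)+V(A_0)-V(A_k)$. Orthogonality of martingale differences gives
$$\mathbb E[t_k\Gamma_k]=k\,\mathbb E\big[g(M_1)(\tau(M_1)+r_1)\big]+o(k).$$
The two expectations differ by $\mathbb E[D_k\Gamma_k]$, which is $o(k)$ by Cauchy–Schwarz. Hence $\mathbb E[g(M_1)r_1]=0$ for every such $g$. Since also $\mathbb E[r_1]=0$, the lemma follows. ∎

## 6 From the saturated system to the open system

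We now allow any $\kappa>0$. We prove Theorem 4.4 together with the exact identity
$$K=\frac{\mathbb E[Z^2]+\mathbb E[r_1^2]-v}{2\,\mathbb E[Z]^2},\tag{4}$$
where $r_1$ always refers to the system with $\kappa=1$.

### 6.1 Changing the rate of $n$-server jobs

An $n$-server job runs alone. Multiplying its duration by $\kappa$ therefore leaves $(A_k)$ unchanged and multiplies the next head-of-line time by $\kappa$. Call the new head-of-line times $X_k^\kappa$, and put
$$\tau_\kappa(m)=\tau(m)+(\kappa-1)1\{m=n\},\qquad V_\kappa(A)=V(A)+(\kappa-1)1\{A=\{n\}\}.$$
Then $1/\mu=\mathbb E[\tau_\kappa(M)]=\mathbb E[Z]$.

Let $e_k=(X_k-1)1\{A_{k-1}=\{n\}\}$. The variables
$$d_k:=X_k^\kappa+V_\kappa(A_k)-V_\kappa(A_{k-1})-1/\mu=\big(\tau_\kappa(M_k)-1/\mu\big)+r_k+(\kappa-1)e_k$$
are martingale differences.

When $A_{k-1}=\{n\}$, the time $X_k$ is $\mathrm{Exp}(1)$ and independent of $A_k=\{M_k\}$. So $\mathbb E[e_k\mid M_k]=0$ and $\mathbb E[e_k^2]=\mathbb E[e_kr_k]=p_n$. With $\sigma^2=\mathbb E[d_1^2]$, Lemma 5.7 gives
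$$\sigma^2+\mu^{-2}=\mathbb E[\tau_\kappa(M)^2]+\mathbb E[r_1^2]+(\kappa^2-1)p_n.$$
Directly from the definition of $Z$,
$$\mathbb E[Z^2]=\mathbb E[\tau_\kappa(M)^2]+v+(\kappa^2-1)p_n.\tag{5}$$
So the right side of (4) equals $(1+\mu^2\sigma^2)/2$. It now suffices to prove the bound of Theorem 4.4 with
$$w=\frac{\lambda(\sigma^2+\mu^{-2})}{2(1-\rho)},$$
because Little's law and $\rho\to1$ then give (4).

In the rest of this section, $t_k$ refers to the stationary saturated system with the given $\kappa$.

### 6.2 Upper bound

Feed the same jobs to an initially empty open system, at independent Poisson times $a_k$. Let $I_k=a_k-a_{k-1}$, and let $W_k$ be the waiting time of job $k$.

The sequence $c_k=\max_{1\le j\le k}(a_j-t_j)$ is nondecreasing, and $a_k\le t_k+c_k$. So the induction of Lemma 5.1 shows that job $k$ starts by time $t_k+c_k$. That is,
$$W_k\le\hat W_k:=\max_{1\le j\le k}\big(t_k-t_j-(a_k-a_j)\big).$$
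The right side obeys Lindley's recursion $\hat W_k=(\hat W_{k-1}+X^\kappa_k-I_k)^+$, and increases in law to a stationary version $\hat W$ [17]. This version has all moments, being the supremum of a finite-state Markov random walk with negative drift and exponential tails.

We compute its mean by Kingman's method of squaring the recursion [18]. In stationarity, let
$$\iota_k=(I_k-\hat W_{k-1}-X_k^\kappa)^+,\qquad F_k=\hat W_k+V_\kappa(A_k),\qquad\eta=1/\lambda-1/\mu.$$
Then
$$F_k-\iota_k=F_{k-1}+d_k+1/\mu-I_k.$$
Taking means gives $\mathbb E[\iota_k]=\eta$. Given $\iota_k>0$, the variable $\iota_k$ is $\mathrm{Exp}(\lambda)$ and independent of $A_k$. Hence $\mathbb P(\iota_k>0)=1-\rho$ and $\mathbb E[\iota_k^2]=2\eta/\lambda$.

Squaring, and using $\hat W_k\iota_k=0$, we get
$$-2\eta\,\mathbb E[V_\kappa(A_k)\mid\iota_k>0]+2\eta/\lambda=-2\eta\,\mathbb E[F_k]+\sigma^2+\lambda^{-2}+\eta^2 .$$
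This rearranges to
$$\mathbb E[\hat W]=w+\mathbb E[V_\kappa(A_k)\mid\iota_k>0]-\mathbb E[V_\kappa(A_k)].$$

By Lemma 5.6 and Jensen's inequality, $0\le\mathbb E[V(A_k)\mid\iota_k>0]\le4\ln(C/(1-\rho))$. Raising $M_k$ to $n$ cannot decrease $X_k^\kappa$, so $\mathbb P(M_k=n\mid\iota_k>0)\le p_n$. Therefore
$$w-1-\kappa p_n\le\mathbb E[\hat W]\le w+C\ln\frac e{1-\rho}.\tag{6}$$

### 6.3 Lower bound

Let $T_{j,k}$ be the start time of job $k$ when jobs $j,\dots,k$ are given to an empty system at time 0. The same induction shows that $W_k\ge T_{j,k}-(a_k-a_j)$.

Put $D_{j,k}=t_k-t_j-T_{j,k}$. The durations of $n$-server jobs cancel in this difference, so it does not depend on $\kappa$. For $\kappa=1$ it is at most $t_k-t_{j-1}-T_{j,k}$, which has the law of $D_{k-j+1}$. Hence $\mathbb E[e^{D_{j,k}/4}]\le C$.

Let $J$ attain the maximum defining $\hat W_k$, and let $i^*=\lceil a_k-a_J\rceil$. For each integer $i\ge0$, let $j(i)$ be the first job arriving at or after time $a_k-i$. Then $j(i^*)\le J$ and $a_J-a_{j(i^*)}\le1$, so
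$$W_k\ge\hat W_k-1-D_{j(i^*),k}.$$
Each $j(i)$ depends only on the arrival times, and
$$e^{D_{j(i^*),k}/4}\le(1+i^*)^2\sum_{i\ge0}\frac{e^{D_{j(i),k}/4}}{(1+i)^2}.$$
Taking logarithms and using Jensen's inequality gives $\mathbb E[D_{j(i^*),k}]\le C+8\ln(1+\mathbb E[i^*])$.

To bound $\mathbb E[i^*]$, multiply all arrival times by $(1+\rho)/2$. This raises $\hat W_k$ by at least $(1-\rho)(a_k-a_J)/2$. It doubles $w$ and divides $1-\rho$ by at most 2. So (6) gives
$$\mathbb E[a_k-a_J]\le\frac2{1-\rho}\Big(2w+C\ln\frac{2e}{1-\rho}\Big).$$
Altogether,
$$0\le\mathbb E[\hat W_k]-\mathbb E[W_k]\le C\ln\frac{e+w}{1-\rho}.$$
Both sequences converge in law and are stochastically dominated by $\hat W$, so their means converge. With (6), this proves Theorem 4.4 and (4). ∎

## 7 Regime 1 and the general bound

By (2) and (4), it remains to compare $\|r_1\|_2$ with $\|u_1\|_2=\sqrt v$. We return to $\kappa=1$.

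The idea is to sum over a block of about $1/v$ jobs. Such a block contains few large jobs, and the unknown function $V$ appears only at its two ends. Define
$$\psi=V-\phi,\qquad\xi_k=X_k-G_k-\tau(M_k)+\frac{M_k}n,\qquad\chi(m)=\mathbb E[\xi_1^4\mid M_1=m]^{1/4}.$$
By Lemmas 5.4 and 5.6, $\chi(m)\le C$ and $\mathrm{sd}(\psi(A_0))\le C$.

**Lemma 7.1.** *For every $\delta\in(0,1/2]$,*
$$\frac{\|r_1-u_1\|_2}{\sqrt v}\le\frac{2\,\mathrm{sd}(\psi(A_0))}\delta+C(\delta+\varepsilon)+\Big(\frac{3\,\mathbb E[\chi(M)^2;M>\delta n]}v\Big)^{1/2}.$$

*Proof.* Call a job small if its need is at most $\delta n$, and large otherwise. Let $k=\lceil\delta^2/v\rceil$. From the definitions,
$$r_j-u_j=\xi_j+\psi(A_j)-\psi(A_{j-1}).$$
Put
$$y_j=r_j-u_j+\big(\tau(M_j)-M_j/n\big)1\{j\text{ small}\},\qquad z_j=(X_j-G_j)1\{j\text{ small}\}.$$
The centered $y_j$ are stationary martingale differences. Since $\mathbb E[r_1-u_1\mid M_1]=0$, we have $\mathrm{sd}(y_1)\ge\|r_1-u_1\|_2$. Summing the $y_j$ over $j\le k$ gives
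$$\sqrt k\,\|r_1-u_1\|_2\le2\,\mathrm{sd}(\psi(A_0))+\Big\|\sum_{j\le k}z_j\Big\|_2+\Big\|\sum_{j\le k,\ j\text{ large}}\xi_j\Big\|_2.\tag{7}$$

*Small jobs.* By (1) and Lemma 5.4(b), $\|z_1\|_2\le C(\delta+\varepsilon)\sqrt v$. Since $M_1$ is independent of $A_0$, Minkowski's inequality also gives
$$\big\|\mathbb E[z_1\mid A_0]\big\|_2\le\sum_{m\le\delta n}p_m\frac mn\cdot C\Big(\frac mn+\varepsilon\Big)\le2Cv.$$
Splitting $\sum z_j$ into a martingale and its compensator, we obtain
$$\Big\|\sum_{j\le k}z_j\Big\|_2\le C(\delta+\varepsilon)\sqrt{kv}+Ckv.$$

*Large jobs.* Let $R$ be the number of large jobs among the first $k$. Since $\mathbb P(M>\delta n)\le v/\delta^2$, any $k-1$ jobs include at most one large job in expectation. So $\mathbb E[R^2\mid M_j]\le5$. Applying Cauchy–Schwarz twice,
$$\mathbb E\Big[\Big(\sum_{j\le k,\ j\text{ large}}\xi_j\Big)^2\Big]\le\sum_{j\le k}\mathbb E[R\,\xi_j^2;\,j\text{ large}]\le3k\,\mathbb E[\chi(M)^2;M>\delta n].$$

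Now divide (7) by $\sqrt{kv}$, and use $\delta\le\sqrt{kv}\le\delta+\sqrt v\le\delta+\varepsilon$. ∎

*Proof of Theorem 4.1(a), (b), and (c) in regime 1.* Take $\delta=1/2$ in Lemma 7.1. Since $\mathbb P(M>n/2)\le4v$, we obtain
$$\mathbb E[r_1^2]\le Cv.\tag{8}$$
With (4), this proves (a). Part (a) says that $K/K_Z=1+O(v/\mathbb E[Z^2])$, which proves (c) in regime 1.

If $\kappa\ge1$, then (5) and Lemma 5.5(c) give $\mathbb E[Z^2]-v\ge v/1024$. So the numerator of (4) lies between $\mathbb E[Z^2]/1025$ and $C\,\mathbb E[Z^2]$. This proves (b). ∎

## 8 Regime 2: Load dominated by small jobs

Here $\varepsilon\to0$, and $\kappa=1$ in both lemmas. We show that the terms in Lemma 7.1 become small.

Call $\omega$ *regular* if $|\Sigma_j/n-j\beta|\le\varepsilon^{1/3}$ for all $j\le2/\beta$. By Kolmogorov's maximal inequality, this has probability at least $1-2\varepsilon^{1/3}$. Uniformly over regular $\omega$ and $x\le n$,
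$$\beta N_x=x/n+o(1),\qquad\Sigma_N/n=1-o(1),\qquad\omega_j\le m_0:=3\varepsilon^{1/3}n\quad(j\le2/\beta).$$

**Lemma 8.1.** *Fix $\delta>0$. Uniformly in $m\le(1-\delta)n$, we have $\tau(m)=-\ln(1-m/n)+o(1)$ and $\chi(m)=o(1)$.*

*Proof.* Use Lemma 5.3 with a regular $\omega$. Every index $i$ in the sums exceeds $(\delta-o(1))/\beta$, which tends to infinity. So replacing each $E_i$ by 1 causes an error of vanishing variance, and $\Sigma_i/(ni)=(1+o(1))\beta$.

Hence $X_1+\ln(1-m/n)$ and $G_1-m/n$ tend to 0 in probability, uniformly in $m$. The moment bounds of Lemma 5.4(a) give uniform integrability, and both claims follow. ∎

**Lemma 8.2.** *If also $\mathbb E[\tau(M)^2]\le c_0v$ for a fixed $c_0$, then $\mathrm{sd}(\psi(A_0))\to0$.*

*Proof.* We have $\phi(A_0)\to1$ in $L^2$. By Lemma 5.6, it suffices to show that $V(A_0)\to1$ in $L^1$.

Cauchy–Schwarz gives $\mathbb E[\tau(M);M>n/2]\le2\sqrt{c_0}\,v$. So $1/\mu=(1+o(1))\beta$ by Lemma 5.5(b). Fix $\delta\in(0,1/3)$.

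*Step 1: adding random jobs.* For any state $A$ and any $l$, consider
$$\mathbb E_A[t_l+V(A_l)\mid M_1,\dots,M_l]-V(A).$$
By (3), its mean is $l/\mu$. It is nonnegative by Lemma 5.1, applied with $c=t_l$ to the initial states $A$ and $A_l$ and a fresh stream of waiting jobs. If all $l$ jobs fit alongside $A$, then $t_l=0$. Hence
$$\mathbb E\big[V(A\cup\{\omega_1,\dots,\omega_l\})-V(A);\ \phi(A)+\Sigma_l/n\le1\big]\le l/\mu.\tag{9}$$

*Step 2: adding one small job.* We claim that eventually
$$V(A\cup\{m\})-V(A)\le3\delta\qquad\text{whenever }\phi(A)\le1-2\delta\text{ and }m\le m_0.\tag{10}$$
Take $l=\lfloor\delta/\beta\rfloor$. For regular $\omega$, the multiset $B=\{\omega_1,\dots,\omega_l\}$ fits alongside $A$. By (9), some regular $\omega$ has $V(A\cup B)-V(A)\le2\delta$. Fix this $B$.

Let $\theta$ be the first time that the jobs of $B$ hold fewer than $m_0$ servers. At any fixed time $t$, the number they hold has mean $(\delta+o(1))e^{-t}n$ and variance at most $m_0n=o(n^2)$. So $\theta\to\infty$ in probability, uniformly over the choice of $B$.

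Let $S\sim\mathrm{Exp}(1)$ be the duration of the added job, independent of $\theta$. Lemma 5.1 with $c=(S-\theta)^+$ gives
$$V(A\cup\{m\})\le V(A\cup B)+\mathbb E[e^{-\theta}].$$
This proves (10).

*Step 3: building the stationary state.* Let $V_j=V(\{\omega_1,\dots,\omega_{j\wedge N}\})$ and $J=\lfloor(1-3\delta)/\beta\rfloor$. Then $V_0=0$, and $V_\infty$ has the law of $V(A_0)$.

The increments of $V_j$ are nonnegative, and by (9) their conditional means are at most $1/\mu$. For regular $\omega$, the first $J$ increments are at most $3\delta$, by (10). Thus
$$\mathbb E\sum_{j\le J}(V_j-V_{j-1})^2\le3\delta\,\mathbb E[V_\infty]+\mathbb E[V_\infty^2;\,\omega\text{ not regular}]=3\delta+o(1).$$
So $V_J$ is a compensator, eventually bounded by $J/\mu\le1$, plus a martingale of variance at most $3\delta+o(1)$.

Lemma 5.6 gives $\mathbb E[V_\infty-V_J]=\mathbb E[(1-J/N)^+]=3\delta+o(1)$. Since $\mathbb E[V_\infty]=1$,
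$$\tfrac12\mathbb E|V_\infty-1|=\mathbb E[(V_\infty-1)^+]\le\sqrt{3\delta}+3\delta+o(1).$$
Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 4.1(c) in regime 2.* Since $\beta\to0$, eventually $\tau(n)\ge2$. Then $\mathbb E[Z^2]\ge\mathbb E[\tau_\kappa(M)^2]\ge\mathbb E[\tau(M)^2]/4$ for every $\kappa$. By (4), it suffices to show that
$$\mathbb E[r_1^2]-v=o\big(\mathbb E[\tau(M)^2]\big).$$
Passing to subsequences, we may assume that $\mathbb E[\tau(M)^2]/v$ either tends to infinity or is bounded by some $c_0$. In the first case, (8) suffices.

In the second case, apply Lemma 7.1 with $\delta$ fixed. Its first term vanishes by Lemma 8.2. By Lemma 8.1, needs in $(\delta n,(1-\delta)n]$ contribute $o(v)$ to the expectation in its last term. Since $\tau$ is nondecreasing, Lemma 8.1 also gives
$$\mathbb P(M>(1-\delta)n)\le\frac{c_0v}{(\ln(1/\delta)-o(1))^2}.$$
Therefore
$$\limsup\frac{\|r_1-u_1\|_2}{\sqrt v}\le C\delta+\frac{C\sqrt{c_0}}{\ln(1/\delta)}.$$
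Letting $\delta\to0$ gives $\mathbb E[r_1^2]-v=o(v)$. Lemma 5.5(c) finishes the proof. ∎

## 9 The 1-and-$n$ system and the peak

*Proof of Theorem 4.2.* Write $p=p_n$ and $\Lambda=L+\kappa$. The series for $\tau$ and Lemma 5.5(a) give
$$\tau(1)=p+\frac{(1-p)^n}n=\frac1n+O(p),\qquad\tau(n)=L+O(1).$$
Hence
$$\mathbb E[Z]=\frac1n+p(\Lambda+O(1)),\qquad\mathbb E[Z^2]=\frac2{n^2}+p\big(\Lambda^2+\kappa^2+O(\Lambda)\big).$$
This gives the formula for $\mu$.

Because $K-1$ may tend to 0, we need the finer estimate
$$\mathbb E[r_1^2]-v=O(p).\tag{11}$$
We have $v=n^{-2}+O(p)$, so (8) proves (11) when $p\ge n^{-2}$.

Suppose $p<n^{-2}$, and write $[j]$ for the state with $j$ one-server jobs. The state $[n]$ has probability $(1-p)^n\ge1/2$, and $\mathbb E[V(A_0)]=1$. Thus $0\le V([j])\le V([n])\le2$. Also $V(\{n\})=1$. We split $\mathbb E[r_1^2]$ into three cases.

1. If $A_0=[n]$ and $M_1=1$, then $r_1=X_1-\tau(1)$ with $X_1\sim\mathrm{Exp}(n)$. This case has probability $1-O(np)$ and contributes $n^{-2}+O(p)$.
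2. The cases $M_1=n$ and $(A_0,M_1)=(\{n\},1)$ each have probability at most $p$. They contribute $O(p)$, by Lemma 5.4(a) in the former and because $X_1\sim\mathrm{Exp}(1)$ in the latter.
3. If $A_0=[j]$ with $j<n$ and $M_1=1$, then $r_1=V([j+1])-V([j])-\tau(1)$. Each $j$ has probability at most $p$. By monotonicity of $V$, the squares sum over $j$ to at most $8+2n\tau(1)^2=O(1)$.

This proves (11). Substituting into (4),
$$2\,\mathbb E[Z]^2(K-1)=\mathbb E[Z^2]-2\,\mathbb E[Z]^2+O(p)=p\big(\Lambda^2+\kappa^2+O(\Lambda+p\Lambda^2)\big).$$
Since $p\le e^{-L}\le1/L$, the theorem follows. ∎

*Remark.* For $p=n^{-\alpha}$ with $\alpha>1$ and fixed $\kappa$, we have $(1-p)\tau(1)=1/n+o(p)$ and $\tau(n)=H_n+o(1)$. This gives
$$\mu=n-n^{2-\alpha}\big(\ln n+\gamma+\kappa-1+o(1)\big),$$
where $\gamma$ is Euler's constant. The term $\gamma$ is missing from the expansion stated in [1, Theorem 4.2].

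*Proof of Theorem 4.3.* Theorem 4.2 with $p_n=1/(n\ln n)$ gives the lower bound.

For the upper bound, let $b=\mathbb E[(\tau(M)-1)^+]$. By (1), (2) and Lemma 5.4(a),
$$1/\mu=\beta+\mathbb E[X_1-G_1]\ge1/n+b.$$
Since $\tau\le H_n$, we have $\tau^2\le H_n(\tau-1)^++\tau$. Also $v\le\beta\le1/\mu$ and $\mu\le n$. Theorem 4.1(a) and (5) now give
$$K\le\frac{H_n\,b}{2(1/n+b)^2}+C\mu\le\frac{nH_n}8+Cn.\qquad∎$$

## 10 Extension models

Parts (a)–(c) below treat the three models examined numerically in [1, Section 10]. Part (d) has $n$ job classes.

**Corollary 10.1.** *Let $n\to\infty$. In (b)–(d) let $\kappa=1$. In (b) and (c), let $n$ be even and $p\to0$, with all remaining jobs of need 1.*

*(a) **Duration scaling.** In the 1-and-$n$ system with $\kappa=n$ and $p_n\to0$, put $x=n^2p_n$. Then*
$$K-1\sim n^2\frac x{(1+x)^2}.$$

*(b) **Half-size jobs.** If $p_{n/2}=p$, then*
$$K=\Theta\Big(\frac{n^{-2}+p}{(n^{-1}+p)^2}\Big).$$
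*If also $np\to0$, then $K\sim1+\frac12\big(\ln^22+\frac14\big)n^2p$.*

*(c) **Three classes.** If $p_{n/2}=p_n=p$ and $L=\ln\min(n,1/p)$, then*
$$\mu\sim\frac1{n^{-1}+pL},\qquad K\sim\frac{2n^{-2}+pL^2}{2(n^{-1}+pL)^2}.$$

*(d) **Power-law needs.** If $\mathbb P(M\ge m)=m^{-a}$ for $1\le m\le n$, with $a\in(0,2)$ fixed, then*
$$K\sim\begin{cases}n^a/2,&a<1,\\ n/8,&a=1,\\ n^{2-a}\ln^2n\,/\,(2\zeta(a)^2),&a>1,\end{cases}$$
*where $\zeta$ is the Riemann zeta function.*

*Proof.* Part (a) follows from Theorem 4.2.

In (b) and (c), Lemma 5.5 gives $\tau(n/2)=O(1)$ and $p_1\tau(1)=n^{-1}+O(p+n^{-2})$.

For (b), Lemma 5.5(b), together with (1), (2) and (5), gives $\mathbb E[Z]=\Theta(\beta)$ and $\mathbb E[Z^2]=\Theta(v)$. Theorem 4.1(b) gives the order of $K$. If $np\to0$, we are in regime 2, and $\tau(n/2)\to\ln2$ by Lemma 8.1. Then $\mathbb E[Z]\sim1/n$ and $\mathbb E[Z^2]\sim2n^{-2}+p(\ln^22+\frac14)$.

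For (c), $\tau(n)=L+O(1)$, so $\mathbb E[Z]\sim n^{-1}+pL$ and $\mathbb E[Z^2]\sim2n^{-2}+pL^2$. The systems with $p\ge n^{-2}$ lie in regime 1, and the others lie in regime 2.

For (d), constants may depend on $a$. We have $p_n=n^{-a}$, $v=O(n^{-a})$ and $\tau(n)\sim\min(a,1)\ln n$. Each need $m\in(n/2,n)$ has probability $O(n^{-1-a})$, and $\sum_{j\le n}\ln^2(n/j)=O(n)$. By Lemma 5.5,
$$\mathbb E[Z]=\beta+n^{-a}(\tau(n)+O(1)),\qquad\mathbb E[Z^2]=n^{-a}(\tau(n)^2+O(1)).$$
So regime 1 applies. In the three cases, $\beta$ is $O(n^{-a})$, $H_n/n$ and $(1+o(1))\zeta(a)/n$, respectively. ∎

## 11 Conclusion

We studied FCFS multiserver-job queues with exponential durations and a common rate for all jobs of need below $n$. For any server-need distribution, two moments of an explicit effective size determine the scaled mean queue length up to an error $O(\mu^2v)$. The error is negligible in the blocking-dominated and small-job dominated regimes. With equal rates, the 1-and-$n$ system at $p_n=1/(n\ln n)$ is asymptotically the worst case.

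Two questions remain. One is the exact constant outside the two regimes, for example when half-size jobs carry a nonvanishing share of the load. The other is whether a similar formula holds for fully class-dependent rates or non-exponential durations, where Lemma 5.3 is unavailable.
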